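\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}

\begin{document}

\title{A SHORT SOLUTION OF THE\\ NOISY FIGHTER-BOMBER DUEL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Positselskaya's theorem on the noisy duel between a player with a divisible resource and a player with finitely many shots. Under her smoothness and monotonicity assumptions on the accuracy functions, we obtain the saddle point in pure strategies, the value, and the unique solvability of the differential equations that determine them.

\medskip\noindent
Keywords: noisy duel, saddle point, value, singular Cauchy problem.
\end{abstract}

\section{Introduction}

In a duel two opponents decide when to spend limited resources. Waiting improves accuracy, but the first success ends the game~\cite{kar}. The duel is {\it noisy\/} if each player observes the other's actions. Fox and Kimeldorf~\cite{fk} solved the noisy duel with discrete resources, and Lang and Kimeldorf~\cite{lk} studied continuous firing. {\it Fighter-bomber\/} models go back at least to Bellman and Blackwell~\cite{bb}. Positselskaya~\cite[Theorem~7]{pos} solved the noisy duel of a divisible resource against any number of shots, for continuously differentiable accuracy functions with $P_1'\ge0$, $P_2'>0$ and the boundary conditions \eqref{hyp} below. We prove her result, with the same hypotheses, as Theorem~\ref{t:main}.

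The only earlier proof known to us is that of~\cite{pos}. It establishes optimality by repeatedly modifying a deviating play, possibly on countably many intervals, and applying Helly's theorem. It constructs the firing times $T_k$ by trapping integral curves between two barriers, one of which is an implicit function that needs a study of its own. We use neither construction. Optimality follows from comparing two products factor by factor. For existence we take the winning probabilities $\pi_k$ as the unknowns. Each equation then has a right-hand side nonincreasing in its unknown, so one estimate gives both existence and uniqueness. Monotonicity of the firing times is read off afterwards from a single identity.

The model, the strategies and the equations are Positselskaya's. In particular, our equation \eqref{pi} is the intermediate formula (38) of~\cite{pos}. Her Remark~6 notes, for numerical purposes, that integral curves approach each other when $P_2(t)=t$. The two sign computations in our Lemma~\ref{l:mon} correspond to her barrier inequalities. Induction on the number of shots is the usual method for discrete noisy duels~\cite{fk,pos2}, and her Lemma~1 uses it to evaluate plays in which nobody deviates. The estimate for equations with a monotone right-hand side is classical. The only results we take without proof are the basic existence, continuation and uniqueness theorems for ordinary differential equations~\cite[Chapter~II]{har}.

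\section{Posing the problem}

We recall the game $G_{am}(P,A)$ of~\cite{pos}. During the time interval $[0,1]$ Player~I spends a divisible resource $a>0$, and Player~II fires $m$ shots. A unit spent by Player~$j$ at time $t$ succeeds with probability $P_j(t)$. The {\it accuracy functions\/} $P_j$ are continuous on $[0,1]$, continuously differentiable on $(0,1]$, and satisfy
\begin{equation}\label{hyp}
\begin{gathered}
P_j(0)=0,\qquad P_j(1)=1,\qquad P_j(t)<1\ \text{ for } t<1,\\
P_1'(t)\ge0,\qquad P_2'(t)>0\quad\text{for } 0<t\le1.
\end{gathered}
\end{equation}
Write $p=1-P_1$, $q=1-P_2$ and $\mu=-\log p$. If Player~$j$ succeeds first, he receives $A_j\ge0$ from his opponent; here $A_1+A_2>0$.

A {\it play\/} consists of Player~I's remaining resource $\alpha(t)\ge0$ and Player~II's {\it action moments\/} $0\le\eta_m\le\dots\le\eta_1\le1$. The function $\alpha$ is nonincreasing, continuous on $[0,1]$ and piecewise continuously differentiable on $(0,1)$, with $\alpha(0)=a$. The {\it intensity\/} of fire is $\xi=-\alpha'$.

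The expected profit $K$ of Player~I is defined recursively. With no shots left, $K=A_1$ if Player~I has a positive resource, and $K=0$ otherwise. For $m\ge1$ put
$$
s=\eta_m,\qquad x=\alpha(s),\qquad
S=\exp\Bigl(-\int_0^s\mu(t)\,\xi(t)\,dt\Bigr),
$$
so that $S$ is the probability that Player~I has not succeeded before the first shot. Then
$$
K=A_1(1-S)-A_2SP_2(s)+Sq(s)\widetilde K,
$$
where $\widetilde K$ is the payoff of the {\it residual play\/} $(\min\{\alpha,x\};\eta_1,\dots,\eta_{m-1})$, which has resources $x$ and $m-1$. For the normalized payoff $w=(K+A_2)/(A_1+A_2)$ the recursion becomes
\begin{equation}\label{rec}
1-w=S\,\bigl(1-q(s)\widetilde w\bigr).
\end{equation}

Both players observe $\alpha$ and the number $n$ of remaining shots. A strategy of Player~I gives $\xi$ as a function of $(t,\alpha,n)$. A strategy of Player~II gives the next action moment as a function of $(\alpha,n)$. A player whose opponent has run out spends what he has left so as to succeed with certainty.

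\section{$T$-strategies}

Let $\mathcal T$ be the class of sequences of continuous functions $T_k\colon[0,\infty)\to(0,1]$, $k\ge1$, that are continuously differentiable on $(0,\infty)$ and satisfy
$$
T_k(0)=1;\qquad T_k'(x)<0,\quad T_{k+1}(x)<T_k(x)\quad(x>0).
$$
The {\it $T$-strategies\/} of such a sequence are
\begin{equation}\label{strat}
\xi^T=\begin{cases}0,&t<T_n(\alpha),\\ -1/T_n'(\alpha),&t=T_n(\alpha);\end{cases}
\qquad\qquad \eta^T=T_n(\alpha).
\end{equation}
Thus, in the stage of the game when $n$ shots remain, Player~I waits until $t=T_n(\alpha)$ and then follows $\alpha(t)=T_n^{-1}(t)$. Player~II fires at the first moment of the stage at which $t=T_n(\alpha(t))$. If the inequality
\begin{equation}\label{below}
t\le T_n(\alpha(t))
\end{equation}
holds when the stage begins, then each of these rules is well defined and maintains \eqref{below} throughout the stage, whatever the opponent does. The inequality holds at $t=0$, and it survives a shot because $T_n\le T_{n-1}$. So it holds in every stage if either player uses his $T$-strategy.

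Put
\begin{equation}\label{prod}
\pi_0=1,\qquad \pi_k(x)=\prod_{i=1}^k q(T_i(x)).
\end{equation}

\begin{thm}\label{t:ver}
Let $T\in\mathcal T$, and suppose that
\begin{equation}\label{pi}
\pi_k'=(1-\pi_k)\,\mu(T_k)\qquad(x>0,\ k\ge1).
\end{equation}
Then $w\ge\pi_m(a)$ in every play in which Player~I uses his $T$-strategy, and $w\le\pi_m(a)$ in every play in which Player~II uses his.
\end{thm}

\begin{proof}
We use induction on $m$, for all $a>0$ at once. For $m=0$ we have $w=1=\pi_0$. Let $m\ge1$. Integrating \eqref{pi} along $\alpha(t)$ gives
\begin{equation}\label{ideal}
1-\pi_m(a)=S^*\bigl(1-\pi_m(x)\bigr),\quad
S^*=\exp\Bigl(-\int_0^s\mu\bigl(T_m(\alpha(t))\bigr)\xi(t)\,dt\Bigr).
\end{equation}
(The integrand is taken to be zero where $\xi=0$, and the case $x=0$ follows by continuity.) We compare \eqref{rec} with \eqref{ideal}.

Let one of the players use his $T$-strategy. If $x=0$, either strategy forces $s=T_m(0)=1$, so $q(s)\widetilde w=0=\pi_m(x)$. If $x>0$, the inductive hypothesis applies to the residual play. Indeed, $s\le T_m(x)$ by \eqref{below}, so with resources $x$ and $m-1$ the same player's $T$-strategy has him wait throughout $[0,s]$, as he does in that play.

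Suppose that this player is Player~I. Then $\xi(t)=0$ unless $t=T_m(\alpha(t))$, so $S=S^*$. For $x>0$ we have
$$
q(s)\widetilde w\ge q(T_m(x))\,\pi_{m-1}(x)=\pi_m(x).
$$
Hence $1-w\le1-\pi_m(a)$.

Suppose that it is Player~II. Then $S\ge S^*$ by \eqref{below}, since $\mu$ is nondecreasing. Also $s=T_m(x)$, so for $x>0$ we have
$$
q(s)\widetilde w\le q(T_m(x))\,\pi_{m-1}(x)=\pi_m(x).
$$
Hence $1-w\ge1-\pi_m(a)$.
\end{proof}

It remains to solve \eqref{pi}. Define
$$
h(r)=\mu(q^{-1}(r))\quad(0<r\le1),\qquad h(r)=0\quad(r\ge1).
$$
By \eqref{hyp}, $h$ is continuous, nonnegative and nonincreasing. It is continuously differentiable on $(0,1)$, and $h(+0)=\infty$. Since $q(T_k)=\pi_k/\pi_{k-1}$, eliminating $T_k$ from \eqref{pi} leads to the problem
\begin{equation}\label{sys}
\pi_0=1;\qquad \pi_k'=(1-\pi_k)\,h(\pi_k/\pi_{k-1}),\quad \pi_k(0)=0\quad(k\ge1).
\end{equation}
In the next two lemmas the $\pi_k$ are the unknowns.

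\begin{lm}\label{l:ex}
Problem \eqref{sys} has exactly one solution in functions that are continuous on $[0,\infty)$, and positive and continuously differentiable on $(0,\infty)$. It satisfies $\pi_k<1$ for $k\ge1$.
\end{lm}

\begin{proof}
Suppose that $u=\pi_{k-1}$ has been found, with $0<u\le1$ on $(0,\infty)$. Consider
\begin{equation}\label{one}
y'=(1-y)\,h\bigl(y/u(x)\bigr)\qquad(x\ge0,\ y>0),
\end{equation}
where the right-hand side is zero whenever $y\ge u(x)$. This right-hand side is continuous, nonnegative and nonincreasing in $y$. So any two solutions satisfy $(y-z)(y-z)'\le0$ for $x>0$, and therefore
\begin{equation}\label{contr}
|y(x)-z(x)|\le|y(+0)-z(+0)|.
\end{equation}
This proves uniqueness.

By Peano's theorem, an equation with a continuous right-hand side has a local solution through each initial point. So for $0<\eps<1$ there is a solution $y_\eps$ with $y_\eps(0)=\eps$. It is nondecreasing and stays in $[\eps,1]$, hence continues to all $x\ge0$. By \eqref{contr}, as $\eps\to0$ the $y_\eps$ converge uniformly to a continuous function $y$ with $y(0)=0$. If $y(b)=0$ for some $b>0$, then $y_\eps'\to\infty$ uniformly on $[b/2,b]$, which is impossible as $0<y_\eps\le1$. Thus $y>0$ on $(0,\infty)$. The derivatives $y_\eps'$ then converge locally uniformly there, and $y$ solves \eqref{one}. Finally, $1-y$ solves the linear equation $z'=-h(y/u)z$ on $(0,\infty)$ and is positive near $0$, so it never vanishes. Put $\pi_k=y$.
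\end{proof}

\begin{lm}\label{l:mon}
The ratios $r_k=\pi_k/\pi_{k-1}$, $k\ge1$, satisfy $r_k(+0)=0$, and for $x>0$
$$
r_k'>0,\qquad 0<r_1<r_2<\dots<r_k<1.
$$
\end{lm}

\begin{proof}
Write $h_k=h(r_k)$ and $h_0=0$. Substituting \eqref{sys} into $\pi_k'=\pi_{k-1}r_k'+r_k\pi_{k-1}'$ gives
\begin{equation}\label{key}
\pi_{k-1}r_k'=(1-r_k)h_k-(r_k-\pi_k)(h_{k-1}-h_k),
\end{equation}
where $r_k-\pi_k=r_k(1-\pi_{k-1})\ge0$. We use induction on $k$.

The function $r_1=\pi_1$ is a nonconstant solution of $r'=(1-r)h(r)$ with values in $(0,1)$, where the right-hand side is continuously differentiable. By uniqueness it never meets a rest point, so $r_1'>0$. Now let $k\ge2$. By the inductive hypothesis, $\pi_{k-1}=r_1\cdots r_{k-1}$ has a positive derivative, $h_{k-1}'\le0$, and $h_{k-1}(+0)=\infty$.

\smallskip
1. {\it The infimum of $r_k$ on every interval $(0,b)$ is zero.}
Suppose that $r_k\ge c>0$ on $(0,b)$. Then $\pi_k(x)\le h(c)x$ there, by \eqref{sys}. But $\pi_{k-1}(x)/x\to\infty$ as $x\to+0$, because $\pi_{k-1}'(+0)=\infty$. So $r_k\to0$, a contradiction.

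\smallskip
2. {\it If $r_k'=0$ at a point, then $r_k''>0$ there.}
At this point $\pi_k'=r_k\pi_{k-1}'>0$. Hence $h_k>0$ and $r_k<1$, and \eqref{key} gives $h_{k-1}>h_k$. As $0<r_k<1$, we may differentiate \eqref{key}. Since $r_k'=h_k'=0$ at the point, the result is
$$
\pi_{k-1}r_k''=\pi_k'\,(h_{k-1}-h_k)-(r_k-\pi_k)\,h_{k-1}'>0.
$$

3. {\it We have $r_k'>0$, $r_k(+0)=0$ and $r_k<1$.}
Suppose that $r_k'(b)\le0$. Then $r_k>r_k(b)$ just to the left of $b$ (by step~2, if $r_k'(b)=0$). By step~1, $r_k(c)<r_k(b)$ for some $c\in(0,b)$. So $r_k$ has a local maximum in $(c,b)$, contrary to step~2. Thus $r_k'>0$, and step~1 gives $r_k(+0)=0$. Moreover $\pi_k'=(r_k\pi_{k-1})'>0$, so $h_k>0$ and $r_k<1$.

\smallskip
4. {\it The difference $d=r_k-r_{k-1}$ is positive.}
At any $x>0$ where $d\le0$ we have $h_k\ge h_{k-1}$, and \eqref{key} for $k$ and for $k-1$ gives
$$
\pi_{k-1}r_k'\ge(1-r_k)h_k\ge(1-r_{k-1})h_{k-1}\ge\pi_{k-2}r_{k-1}'>\pi_{k-1}r_{k-1}'.
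$$
The third inequality uses $r_1=\pi_1$ if $k=2$, and $h_{k-2}\ge h_{k-1}$ if $k>2$. So $d'>0$ wherever $d\le0$. Extend $d$ continuously by $d(0)=0$. If $d(b)\le0$ for some $b>0$, the minimum of $d$ on $[0,b]$ is attained at a point of $(0,b]$. There $d\le0$ and $d'\le0$, a contradiction.
\end{proof}

We can now deduce Theorem~7 of~\cite{pos}, together with the existence and uniqueness of the functions that occur in it.

\begin{thm}\label{t:main}
Let $P_1,P_2$ be continuous on $[0,1]$, continuously differentiable on $(0,1]$, and satisfy \eqref{hyp}. With $\pi_k$ defined by \eqref{prod}, consider the problem
\begin{equation}\label{orig}
T_k'=-\frac{(1-\pi_k)\log p(T_k)-q(T_k)(1-\pi_{k-1})\log p(T_{k-1})}{q'(T_k)\,\pi_{k-1}},
\quad T_k(0)=1
\end{equation}
for $k\ge1$, the second term of the numerator being absent for $k=1$. It has exactly one solution in functions that are continuous on $[0,\infty)$ and differentiable, with values in $(0,1)$, on $(0,\infty)$. This solution belongs to $\mathcal T$. For all $a>0$ and $m\ge1$, the pure strategies \eqref{strat} form a saddle point of $G_{am}(P,A)$, and the value is
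$$
v_m(a)=(A_1+A_2)\prod_{i=1}^m\bigl(1-P_2(T_i(a))\bigr)-A_2.
$$
\end{thm}

\begin{proof}
After clearing the denominator, the equation in \eqref{orig} reads
$$
\pi_{k-1}\bigl(q(T_k)\bigr)'+q(T_k)(1-\pi_{k-1})\mu(T_{k-1})=(1-\pi_k)\mu(T_k).
$$
By the product rule and induction on $k$, this system is equivalent to \eqref{pi}. So for any solution of \eqref{orig} the products \eqref{prod} solve \eqref{sys}. Lemma~\ref{l:ex} determines them, and with them $T_k=q^{-1}(\pi_k/\pi_{k-1})$.

Conversely, take $\pi_k$ from Lemma~\ref{l:ex}, and put $T_k=q^{-1}(r_k)$ for $x>0$ and $T_k(0)=1$. Since $q'<0$, Lemma~\ref{l:mon} shows that $T$ is well defined and belongs to $\mathcal T$. It satisfies \eqref{prod} and \eqref{pi}, hence \eqref{orig}. As $K=(A_1+A_2)w-A_2$, Theorem~\ref{t:ver} says that $\xi^T$ guarantees $K\ge v_m(a)$ and $\eta^T$ guarantees $K\le v_m(a)$.
\end{proof}

\section{Conclusions}

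\begin{enumerate}
\item
When both players use \eqref{strat}, Player~II fires at the moments $T_m(a),\dots,T_1(a)$, and Player~I wins with probability $\pi_m(a)$.
\item
These probabilities solve the closed system \eqref{sys}, in which the accuracy functions appear only through $h$. The firing times are recovered from $q(T_k)=\pi_k/\pi_{k-1}$.
\item
Solving \eqref{sys} requires no differentiability of $h$. Nowhere did we need $P_1$ to increase strictly; it may vanish on an initial interval.
\end{enumerate}

\section{Appendix. Computing the value}

This remark is not used above. The singularity of \eqref{sys} at $x=0$ can be avoided by starting all the equations from the same $\eps\in(0,1)$:
$$
y_0=1;\qquad y_k'=(1-y_k)\,h(y_k/y_{k-1}),\quad y_k(0)=\eps\quad(k\ge1).
$$
As in Lemma~\ref{l:ex}, there is a unique solution, and $\eps\le y_k\le1$. We claim that $0\le y_k-\pi_k\le\eps$ on $[0,\infty)$. This is clear for $k=0$; assume it for $k-1$. Where $y_k<\pi_k$ we have $y_k/y_{k-1}<r_k$, so $y_k'\ge\pi_k'$. Where $y_k>\pi_k+\eps$ we have
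$$
y_k/y_{k-1}>(\pi_k+\eps)/(\pi_{k-1}+\eps)\ge r_k,
$$
so $y_k'\le\pi_k'$. Hence $y_k-\pi_k$, which starts at $\eps$, cannot leave $[0,\eps]$. Replacing $\pi_m(a)$ by $y_m(a)$ therefore changes the value by at most $(A_1+A_2)\eps$, uniformly in $a$ and $m$.

\end{document}
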